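# A Short Proof of the Minimax Optimality of the Multiscale Maximum Likelihood Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Walther (2001) tests whether a density on $[0,1]$ is nonincreasing against alternatives whose logarithm grows at rate at most $c$, where $c>0$ is fixed but unknown. He shows that the minimax rate is $(\log n/n)^{1/3}$, that the exact separation constant is $(2c)^{1/3}$, and that a multiscale maximum likelihood test attains both. We give a short proof. A single finite-sample inequality for the cube root of the MLE, obtained from an exponential martingale, controls both the null distribution and the power. Neither strong approximation nor the distribution theory of Brownian motion with quadratic drift is needed. The power statement is proved for all critical values that are bounded above. These are shown to include Walther's quantiles under the uniform density, as well as the worst-case quantiles, which guarantee the level over the whole null hypothesis.

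*AMS subject classifications.* Primary 62G10; secondary 60E15, 62G20.

*Key words and phrases.* Grenander estimator, exponential martingale, multiscale test, exact separation constant, Poissonization.

## 1 Introduction and overview

Let $X_1,\dots,X_n$ be iid from a density on $[0,1]$ of the form

$$f(x)=\exp(\phi(x)+cx),\tag{1}$$

with $\phi$ real-valued and nonincreasing and with $c\ge0$ as small as possible. Write $H_c$ for this class. The hypothesis to be tested is $H_0$, that $f$ is nonincreasing. The main result of Walther (2001, Theorem 3) determines how far $f\in H_c$ must be from $H_0$ to be detectable, and shows that a test combining the MLEs for many values of $c$ reaches this boundary.

The hard part of that result is to bound the critical values of the test. Walther starts from the tail of Chernoff's distribution, which Groeneboom (1989) obtained by means of Airy functions. He derives a multiscale theorem for the Brownian bridge, and transfers it to the data with the embedding of Komlós, Major and Tusnády and a perturbation lemma for locations of maxima. A separate exponential inequality gives the power, and the lower bound requires conditioning on cell counts. The later analysis of the supremum error of the Grenander estimator by Durot, Kulikov and Lopuhaä (2012) also rests on an embedding and on Groeneboom's tail expansion. Dümbgen and Spokoiny (2001) and Dümbgen and Walther (2008) obtain sharp constants for other multiscale statistics and other measures of separation. We know of no other proof of Walther's theorem.

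The proof given here works directly with the sample. Its core is Proposition 1, which bounds the probability of a deviation $\eta$ on the cube-root scale by $2\exp(-9n\eta^3/(2c))$. The constant $9/2$ is exactly the one the theorem requires, and the bound does not depend on the height of the density. A union bound therefore handles all of $H_0$ at once, and two further applications give the power.

Several ideas come from earlier work. Studying the Grenander estimator through its inverse is due to Groeneboom (1985). Groeneboom, Hooghiemstra and Lopuhaä (1999) bound the inverse by a martingale argument, with a constant in the exponent that is too small for the present purpose. We gain the right constant by integrating the inequalities that characterize the inverse against a monotone weight. This step appears, for a deterministic variational problem, in Lemma 3 of Dümbgen, Wellner and Wolff (2016). Reducing a supremum to a grid by monotonicity follows Walther. The lower bound uses essentially his alternatives, and the usual method of averaging likelihood ratios and bounding a moment of order close to one; see also Ingster (1993) and Dümbgen and Spokoiny (2001). Poissonization, including the loss of a factor 2 for monotone events, is a standard device; see Mitzenmacher and Upfal (2005, Ch. 5).

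Section 2 describes the MLE and states the exponential inequality. Section 3 treats the null distribution, and section 4 states the optimality theorem. Section 5 says what the method leaves open. All proofs are in section 6.

## 2 The multiscale MLE

We regard densities as functions on $(0,1]$. Let $\mathcal F_c\supset H_c$ be the class of all densities $g$ for which $g(x)e^{-cx}$ is nonincreasing. Walther's distance from the null hypothesis is

$$\delta(g)=\sup_{x<y}\tfrac32\bigl(g^{1/3}(y)-g^{1/3}(x)\bigr).$$

Fix $c>0$. The map $x\mapsto e^{cx}$ carries $\mathcal F_c$ onto the nonincreasing densities on $(1,e^c]$. Hence the MLE $\hat f_n^c$ is the Grenander estimator of the $e^{cX_i}$, transformed back. The Grenander estimator is the left derivative of the least concave majorant of the empirical cdf (Robertson, Wright and Dykstra 1988, Ch. 7). With $F_n$ the empirical cdf of the $X_i$, this means:

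- $\hat f_n^c\in\mathcal F_c$ is the left derivative of $\hat F_n^c$, the smallest majorant of $F_n$ on $[0,1]$ that is a concave function of $e^{cx}$. It vanishes to the right of $X_{(n)}$.
- There are *knots* $0=t_0<\dots<t_m=1$ at which $\hat F_n^c=F_n$, and $\hat f_n^c(x)e^{-cx}$ is constant on each $(t_{i-1},t_i]$.

The estimators at different scales are ordered in the following sense.

**Lemma 1** *$\delta(\hat f_n^c)$ is a nondecreasing function of $c>0$.*

For $a>0$ we call $R_a(x)=ae^{cx/3}$ a *ramp*. If $g\in\mathcal F_c$, then $g^{1/3}/R_a$ is nonincreasing. So $g^{1/3}\ge R_a$ to the left, and $g^{1/3}<R_a$ to the right, of the *crossing point*

$$u_g(a)=\sup\{x\in(0,1]:g^{1/3}(x)\ge R_a(x)\},$$

which is taken to be $0$ if the set is empty. Write $\hat u(a)$ for the crossing point of $\hat f_n^c$. It is always a knot.

**Proposition 1** *Let $c>0$, $f\in\mathcal F_c$, $a>0$ and $0\le s<t\le1$, and put $\eta=R_a(t)-R_a(s)$.*

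*(i) If $f^{1/3}\le R_a(s)$ on $(s,t)$, then $P_f(\hat u(a)\ge t)\le2\exp(-9n\eta^3/(2c))$.*

*(ii) If $f^{1/3}\ge R_a(t)$ on $(s,t)$, then $P_f(\hat u(a)\le s)\le2\exp(-9n\eta^3/(2c))$.*

**Remark:** The idea is easiest to see in the Gaussian analogue, which will not be used. Let $Z$ maximize $W(x)-x^2$, where $W$ is two-sided Brownian motion. The exponential martingale of $\int_0^x2v\,dW(v)$ is

$$M_x=\exp\Bigl(2\int_0^x(W(x)-W(v))\,dv-\tfrac23x^3\Bigr),\qquad x\ge0.$$

If $Z\ge t>0$, then $W(Z)-W(v)\ge Z^2-v^2$ gives $M_Z\ge\exp(2t^3/3)$. So $P(Z\ge t)\le\exp(-2t^3/3)$ by the maximal inequality. This is the leading exponent in Groeneboom's (1989) expansion.

## 3 The test statistic and its null distribution

Set $L=L(c)=\log(\sqrt n\,c/2)$. Walther's statistics are

$$T_n(c)=\sup_{X_{(1)}\le x<y\le X_{(n)}}\tfrac32\bigl((\hat f_n^c)^{1/3}(y)-(\hat f_n^c)^{1/3}(x)\bigr)$$

and

$$S_n=\sup_{e^en^{-1/2}\le c\le n/\log^{10}n}\ \frac{(\frac n{4c})^{1/3}\,T_n(c)-L^{1/3}}{L^{-2/3}\log\log(\sqrt n\,c)}.\tag{2}$$

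Whenever $S_n$ appears, $n\ge3$ is such that the range of $c$ is nonempty. The test $\phi_n(T_n)$ rejects when $S_n$ exceeds a critical value $l_n$.

Since $T_n(c)\le\delta(\hat f_n^c)$, the next proposition controls a single scale.

**Proposition 2** *If $f$ is nonincreasing, $2n^{-1/2}\le c\le n$ and $z\ge1$, then*

$$P_f\Bigl(\frac n{4c}\,\delta(\hat f_n^c)^3>z+1\Bigr)\le152\,z\,e^{-2(z-L)/3}.$$

Lemma 1 lets us combine the scales.

**Theorem 1** *There is an absolute constant $K$ such that $P_f(S_n>l)\le Ke^{-l/2}$ for all $n$, all $l\ge0$ and all nonincreasing densities $f$ on $[0,1]$.*

For $\alpha\in(0,1)$, let $P_U$ refer to the uniform density and define

$$l_n^U=\inf\{l:P_U(S_n>l)\le\alpha\},\qquad l_n^*=\inf\Bigl\{l:\sup_{f\in H_0}P_f(S_n>l)\le\alpha\Bigr\}.$$

The first is the critical value that Walther proposes to simulate. The second gives a test of level $\alpha$ over all of $H_0$ at each sample size. By Theorem 1,

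$$l_n^U\le l_n^*\le2\log(K/\alpha).\tag{3}$$

More generally, Theorem 1 shows that any critical values for which the size of the test tends to $\alpha>0$ are bounded above.

## 4 Optimality

The following is Theorem 3 of Walther (2001).

**Theorem 2** *Fix $c>0$ and $\alpha\in(0,1)$, and let $d_n=C(\log n/n)^{1/3}$.*

*(a) If $C<(2c)^{1/3}$ and $\alpha_n\to\alpha$, then*

$$\liminf_{n\to\infty}\ \inf_{\psi_n}\ \sup_{f\in H_c:\,\delta(f)\ge d_n}P_f(\psi_n=0)\ge1-\alpha,$$

*where the infimum is over all tests $\psi_n(X_1,\dots,X_n)$ with $P_U(\psi_n=1)\le\alpha_n$. These include all tests of $H_0$ with level $\alpha_n$.*

*(b) If $C>(2c)^{1/3}$ and the critical values $l_n$ are bounded above, in particular if $l_n=l_n^U$ or $l_n=l_n^*$, then*

$$\lim_{n\to\infty}\ \sup_{f\in H_c:\,\delta(f)\ge d_n}P_f(\phi_n(T_n)=0)=0.$$

Thus $(\log n/n)^{1/3}$ is the minimax rate of testing and $(2c)^{1/3}$ is the exact separation constant. The test does not involve the true value of $c$, so it is adaptive.

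## 5 Outlook

Theorem 1 bounds the null distribution but does not identify a least favorable density. Walther's Theorem 2 states an almost sure bound for $S_n$ under the uniform density. It also states, with the details omitted, that the uniform case eventually dominates every other $f\in H_0$, from which he infers that $l_n^U$ has asymptotic level $\alpha$ at nonuniform null densities too. These statements are neither used nor proved here. Parts (a) and (b) cover both calibrations, and the level over the composite hypothesis is supplied by $l_n^*$. It would be useful to know whether $l_n^*-l_n^U\to0$.

## 6 Proofs

We use three standard facts.

1. A nonnegative martingale with mean one, indexed by a countable ordered set, satisfies $P(\sup M\ge\lambda)\le1/\lambda$ for $\lambda>0$ (the maximal inequality).
2. If $N$ is Poisson with mean $\nu$ and independent of an iid sequence $X_i\sim f$, then the points among $X_1,\dots,X_N$ falling in disjoint sets are independent. For bounded $w$,
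$$E\exp\sum_{i\le N}w(X_i)=\exp\Bigl(\nu\int(e^w-1)f\Bigr).\tag{4}$$
3. If $N$ is Poisson with integer mean $n$, then $P(N\ge n)\ge\frac12$ and $P(N\le n)\ge\frac12$ (see Choi 1994).

**Proof of Lemma 1:** Let $c<c'$. Since $\mathcal F_c\subset\mathcal F_{c'}$, the function $\hat F_n^c$ is concave in $e^{c'x}$. Hence $F_n\le\hat F_n^{c'}\le\hat F_n^c$, with equality at the knots of $\hat f_n^c$. Given $x<y$, let $s$ be the last such knot with $s<x$, and $t$ the first with $t\ge y$. Comparing one-sided derivatives at $s$ and $t$ gives

$$\hat f_n^{c'}(s+)\le\hat f_n^c(s+)\le\hat f_n^c(x),\qquad\hat f_n^{c'}(t)\ge\hat f_n^c(t)\ge\hat f_n^c(y).$$

The lemma follows. □

**Proof of Proposition 1:** Write $R=R_a$, $r=R^3$ and $\hat u=\hat u(a)$, and let $\mu$ be the signed measure $dF_n-r\,dx$. The function $\hat F_n^c(v)-\int_0^vr$ is maximal at $v=\hat u$. It majorizes $\mu(0,v]$, with equality at the knot $\hat u$. Therefore

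$$\mu(0,\hat u]\ge\mu(0,v]\quad\text{for all }v\in[0,1].\tag{5}$$

Let $\bar x$ be the point of $[s,t]$ nearest to $x$, and define

$$\begin{aligned}w(x)&=c(\bar x-s),&I_v&=(0,v],&B&=\{\hat u\ge t\}&&\text{in case (i)},\\w(x)&=c(\bar x-t),&I_v&=(v,1],&B&=\{\hat u\le s\}&&\text{in case (ii)}.\end{aligned}$$

On $B$ we have $I_{\hat u}\supset(s,t]$. In both cases Fubini's theorem and (5) give, on $B$,

$$\int_{I_{\hat u}}w\,d\mu=c\int_s^t\bigl(\mu(0,\hat u]-\mu(0,v]\bigr)\,dv\ge0.\tag{6}$$

The continuous function $re^{-w}$ is constant on $[s,t]$, where it equals $r(s)$ in case (i) and $r(t)$ in case (ii). On either side of $[s,t]$ it is proportional to $e^{cx}$. As $f\in\mathcal F_c$, the hypothesis thus extends to $f\le re^{-w}$ on $(s,1]=\{w>0\}$ in case (i), and to $f\ge re^{-w}$ on $(0,t)=\{w<0\}$ in case (ii). So in both cases

$$(e^w-1)f\le(1-e^{-w})r\quad\text{on }(0,1].\tag{7}$$

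Next, for all real $w$,

$$w-1+e^{-w}\ge\tfrac92(1-e^{-w/3})^2.\tag{8}$$

Indeed, with $\xi=e^{-w/3}$ the left side is $\xi^3-1-3\log\xi$. This function and its derivative vanish at $\xi=1$, and its second derivative $3(\xi+\xi+\xi^{-2})$ is at least $9$ by the arithmetic-geometric mean inequality.

By (6), (7) and (8), on $B$,

$$\int_{I_{\hat u}}w\,dF_n-\int_{I_{\hat u}}(e^w-1)f\ \ge\ \int_{I_{\hat u}}(w-1+e^{-w})r\ \ge\ \frac92\int_s^t(R-Re^{-w/3})^2R\,dx\ =\ \frac{9\eta^3}{2c}.\tag{9}$$

The last equality holds because $R\,dx=(3/c)\,dR$, and $Re^{-w/3}$ is the constant $R(s)$ or $R(t)$ on $[s,t]$.

Now extend the sample to an infinite iid sequence, and let $N$ be an independent Poisson variable with mean $n$. By fact 2,

$$M_v=\exp\Bigl(\sum_{i\le N}w(X_i)1(X_i\in I_v)-n\int_{I_v}(e^w-1)f\Bigr)$$

is a martingale with mean one when $v$ runs in the direction in which $I_v$ grows. It is right-continuous in $v$, so its supremum over $[0,1]$ is a supremum over rationals.

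Let $B'=\{N\ge n\}$ in case (i), where $w\ge0$, and $B'=\{N\le n\}$ in case (ii), where $w\le0$. On $B'$ the sum in $M_v$ is at least $n\int_{I_v}w\,dF_n$. So (9) and facts 1 and 3 yield

$$\tfrac12P(B)\le P(B\cap B')\le P\Bigl(\sup_vM_v\ge e^{9n\eta^3/(2c)}\Bigr)\le e^{-9n\eta^3/(2c)}.\qquad\square$$

**Proof of Proposition 2:** Write $\rho=f^{1/3}$, $\hat\rho=(\hat f_n^c)^{1/3}$ and $u=u_f$. We compare the heights at which $\rho$ and $\hat\rho$ cross a ramp:

$$h(a)=R_a(u(a)),\qquad\hat h(a)=R_a(\hat u(a)),\qquad\Delta=\sup_{a>0}|\hat h(a)-h(a)|.$$

The functions $u$ and $\hat u$ are nonincreasing, hence so are $h(a)/a$ and $\hat h(a)/a$. Since $\rho$ is nonincreasing,

$$\rho\ge h(a)\ \text{ on }(0,u(a)),\qquad\rho\le h(a)\ \text{ on }(u(a),1].\tag{10}$$

It follows that $h(a)\le h(a')$ for $a<a'$. This is clear if $u(a')=u(a)$, and otherwise follows from (10) at a point between $u(a')$ and $u(a)$. As $h(a)$ is nondecreasing and $h(a)/a$ is nonincreasing, $h$ and $u$ are continuous.

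*Reduction to $\Delta$.* Let $x<y$ with $\hat\rho(y)>0$. Choose $a$ with $R_a(y)=\hat\rho(y)$, and any $a'$ with $R_{a'}(x)>\hat\rho(x)$. Then $\hat u(a')\le x<y\le\hat u(a)$. So $a<a'$, and

$$\hat\rho(y)-R_{a'}(x)\le\hat h(a)-\hat h(a')\le2\Delta.$$

Letting $R_{a'}(x)\downarrow\hat\rho(x)$ shows that

$$\delta(\hat f_n^c)\le3\Delta.\tag{11}$$

*A single ramp.* Define $\eta$ by $27n\eta^3/(4c)=z$. By (10), Proposition 1(i) applies with $s=u(a)$ and $R_a(t)=h(a)+\eta$, and Proposition 1(ii) applies with $t=u(a)$ and $R_a(s)=h(a)-\eta$. If the required $t$ or $s$ does not exist in $[0,1]$, the corresponding deviation of $\hat h(a)$ is impossible. Hence

$$P_f\bigl(|\hat h(a)-h(a)|>\eta\bigr)\le4e^{-2z/3}\quad\text{for every }a>0.\tag{12}$$

*Very low and very high ramps.* Put $q=c/(3\eta)$, $a_-=e^{-c/3}/q$ and $a_+=\sqrt q$. We have

$$0\le h(a)-a\le\tfrac c3ae^{c/3},\qquad3a^2(h(a)-a)\le h(a)^3-a^3=c\int_0^{u(a)}R_a^3\le c\int_0^1f=c.$$

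So $h(a)\in[a,a+\eta]$ if $a\le a_-$ or $a\ge a_+$. The same holds for $\hat h$, and thus $|\hat h(a)-h(a)|\le\eta$ for all such $a$.

*The remaining ramps.* If $a_-<a_+$, consider the continuous increasing function

$$\Theta(a)=\log a+q\int_{u(a)}^1\rho.$$

Note that $\int\rho\le1$ by Jensen's inequality, that $q^3=e^{2L}/z\le e^{2L}$, and that $c^3\le nc^2=4e^{2L}$. So the increase of $\Theta$ over $[a_-,a_+]$ is at most

$$\tfrac c3+\tfrac32\log q+q\le\tfrac c3+2q\le3e^{2L/3}.$$

Let $\epsilon=\frac16\log(1+1/z)\ge1/(12z)$. Partition $[a_-,a_+]$ so that $\Theta$ increases by at most $\epsilon$ between neighboring grid points. This needs at most $2+3e^{2L/3}/\epsilon\le38ze^{2L/3}$ points. Neighbors $a_1<a_2$ satisfy $a_2/a_1\le e^\epsilon$ and

$$\frac{h(a_1)}{a_1}-\frac{h(a_2)}{a_2}=\frac c{3a_1}\int_{u(a_2)}^{u(a_1)}R_{a_1}\le\frac c{3a_1}\int_{u(a_2)}^{u(a_1)}\rho\le\frac{\epsilon\eta}{a_1}.$$

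By (12), outside an event of probability at most $152ze^{-2(z-L)/3}$ we have $|\hat h-h|\le\eta$ at all grid points. Monotonicity of $h(a)/a$ and $\hat h(a)/a$ then gives, for $a\in[a_1,a_2]$,

$$|\hat h(a)-h(a)|\le\frac a{a_1}(1+\epsilon)\eta\le e^{2\epsilon}\eta.$$

So $\Delta\le e^{2\epsilon}\eta$, and (11) yields $\frac n{4c}\delta(\hat f_n^c)^3\le e^{6\epsilon}z=z+1$. □

**Proof of Theorem 1:** Taking $K\ge e^3$, we may assume $l\ge6$. Define $c_k$ by $L(c_k)=\sqrt k$.

Suppose that the ratio in (2) exceeds $l$ at some $c$ in its range. Then $c\le n/2$ and $L\ge e-\log2>2$. For $k=\lceil L^2\rceil\ge5$ we have $L^3\ge k$ and $0\le\sqrt k-L\le k^{-1/2}$. Hence

$$1\ge c/c_k\ge1-k^{-1/2}\ge\tfrac12,$$

and in particular $c_k\le n$. Solving the assumed inequality for $T_n(c)$ and cubing gives

$$\frac n{4c}T_n(c)^3>L+3l\log\log(\sqrt n\,c)\ge L+l\log k.$$

By Lemma 1,

$$\frac n{4c_k}\,\delta(\hat f_n^{c_k})^3>(1-k^{-1/2})(L+l\log k)\ge\sqrt k-2+\tfrac l2\log k.$$

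Apply Proposition 2 at each $c_k\le n$ with $k\ge5$, taking $z=\sqrt k-3+\frac l2\log k\in[1,l\sqrt k]$. This gives

$$P_f(S_n>l)\le152e^2\,l\sum_{k\ge5}k^{1/2-l/3}\le152e^2\,l\,5^{2-l/3}\sum_{k\ge5}k^{-3/2}.$$

The theorem follows because $5^{1/3}>e^{1/2}$. □

**Proof of Theorem 2:** (a) Choose $D>\max(C,0)$ and $p\in(1,2]$ with $p^2D^3<2c$. Put

$$b=\frac Dc\Bigl(\frac{\log n}n\Bigr)^{1/3},\qquad m=\Bigl\lfloor\frac1{2b}\Bigr\rfloor,\qquad J_i=((i-1)b,ib].$$

For $1\le j\le m<k\le2m$, place a dip on $J_j$ and a bump on $J_k$:

$$g_{jk}(x)=\begin{cases}e^{c(x-jb)},&x\in J_j,\\e^{c(x-(k-1)b)},&x\in J_k,\\1,&\text{otherwise.}\end{cases}$$

The integral $\gamma=\int g_{jk}$ does not depend on $j,k$ and tends to $1$. All jumps of $g_{jk}$ are downward, so $f_{jk}=g_{jk}/\gamma\in H_c$. Moreover $\delta(f_{jk})=3\gamma^{-1/3}\sinh(cb/3)\sim cb$, so $\delta(f_{jk})\ge d_n$ for large $n$.

Let $Q_{jk}$ be the law of $(N,X_1,\dots,X_N)$, where $N$ is Poisson with mean $pn\gamma$ and, given $N$, the $X_i$ are iid $f_{jk}$. Define $Q_0$ in the same way with mean $pn$ and the uniform density. Then

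$$\frac{dQ_{jk}}{dQ_0}=e^{-pn\int(g_{jk}-1)}\prod_{i\le N}g_{jk}(X_i)=A_jA_k,$$

where $A_i$ is the factor contributed by the interval $J_i$. By fact 2, under $Q_0$ the variables $A_1,\dots,A_{2m}$ are independent with mean one. The first $m$ are identically distributed, as are the last $m$. With $g$ the dip or bump on $J_i$, formula (4) gives

$$\log E_0A_i^p=pn\int_{J_i}\bigl(g^p-1-p(g-1)\bigr)\sim pn\,\frac{p(p-1)}2\,\frac{c^2b^3}3=(p-1)\frac{p^2D^3}{6c}\log n.$$

Since $\log m\sim\frac13\log n$ and $p^2D^3<2c$, it follows that $m^{1-p}E_0A_i^p\to0$.

Let $\bar A$ be the average of $A_1,\dots,A_m$. Symmetry, Jensen's inequality given $A_1$, and subadditivity of $x\mapsto x^{p-1}$ show that

$$E_0\bar A^p=E_0\bigl[A_1\bar A^{p-1}\bigr]\le E_0\bigl[A_1(1+A_1/m)^{p-1}\bigr]\le1+m^{1-p}E_0A_1^p\to1.$$

The same holds for the average of the last $m$ variables. The product of the two independent averages is $\Lambda=m^{-2}\sum_{j,k}dQ_{jk}/dQ_0$, so $E_0\Lambda=1$ and $E_0\Lambda^p\le1+o(1)$. The nonnegative variable $\Lambda^p-1-p(\Lambda-1)$ thus has mean tending to $0$. By strict convexity, $\Lambda\to1$ in $Q_0$-probability.

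Given a test $\psi_n$, let $B=\{N\ge n,\ \psi_n(X_1,\dots,X_n)=0\}$. Then

$$\max_{j,k}P_{f_{jk}}(\psi_n=0)\ge\frac1{m^2}\sum_{j,k}Q_{jk}(B)=E_0[\Lambda1_B]\ge(1-\alpha_n)\,Q_0(N\ge n)-E_0(1-\Lambda)^+.$$

The right side does not depend on $\psi_n$, and it tends to $1-\alpha$ because $p>1$. This proves (a).

(b) Put $\eta=n^{-1/3}(\log n)^{1/6}$, so that $\eta=o(d_n)$ and $n\eta^3\to\infty$. Let $n$ be so large that $d_n>9\eta$. Take $f\in H_c$ with $\delta(f)\ge d_n$, write $\rho=f^{1/3}$ and $\hat\rho=(\hat f_n^c)^{1/3}$, and pick $x<y$ with

$$\rho(y)-\rho(x)\ge\tfrac23d_n-\eta>5\eta.$$

Define ramps $R,\tilde R$ and points $x'>x$, $y'<y$ by

$$R(x)=\rho(x)+\eta,\quad R(x')=\rho(x)+2\eta,\qquad\tilde R(y)=\rho(y)-2\eta,\quad\tilde R(y')=\rho(y)-3\eta.$$

The intervals $[R(x),R(x')]$ and $[\tilde R(y'),\tilde R(y)]$ are disjoint and lie inside $(\rho(x),\rho(y))$. Hence

$$\frac c3\bigl((x'-x)+(y-y')\bigr)=\log\frac{R(x')}{R(x)}+\log\frac{\tilde R(y)}{\tilde R(y')}<\log\frac{\rho(y)}{\rho(x)}\le\frac c3(y-x),$$

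so that $x<x'<y'<y$. As $\rho/R$ and $\rho/\tilde R$ are nonincreasing and $\rho(y)>4\eta$,

$$\rho\le\rho(x)\frac{R(x')}{R(x)}\le R(x)\ \text{ on }(x,x'),\qquad\rho\ge\rho(y)\frac{\tilde R(y')}{\tilde R(y)}\ge\tilde R(y)\ \text{ on }(y',y).$$

Apply Proposition 1(i) to $R$ on $(x,x')$, and Proposition 1(ii) to $\tilde R$ on $(y',y)$. With probability at least $1-4e^{-9n\eta^3/(2c)}$ we obtain

$$\hat\rho(x')<\rho(x)+2\eta,\qquad\hat\rho(y')\ge\rho(y)-3\eta>0.\tag{13}$$

It remains to check that $x'$ and $y'$ lie within the range of the data. Positivity in (13) gives $y'\le X_{(n)}$. Further, $x'-x\ge3\eta/(c\rho(y))$, and $f\ge e^{-c}\rho(y)^3$ on $(x,x')$. This interval therefore has mass at least $3e^{-c}\eta^3/c$, and

$$P_f(X_{(1)}>x')\le\exp(-3e^{-c}n\eta^3/c).$$

So, with probability tending to one uniformly in $f$,

$$T_n(c)\ge\tfrac32\bigl(\hat\rho(y')-\hat\rho(x')\bigr)\ge d_n-9\eta.$$

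For large $n$ the true $c$ lies in the range in (2), and $L(c)\sim\frac12\log n$. On the event just described, the numerator in (2) at this $c$ is at least

$$\Bigl(\frac{C-(2c)^{1/3}}{(4c)^{1/3}}-o(1)\Bigr)(\log n)^{1/3}\to\infty,$$

where the $o(1)$ does not depend on $f$. The denominator is positive and tends to $0$. Hence $P_f(S_n\le l_n)\to0$ uniformly in $f$ whenever the $l_n$ are bounded above. By (3) this covers $l_n^U$ and $l_n^*$. □
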